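\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}

\title{Sharp Bounds on the Winner's Bias under Graph-Dependent Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The largest of $M$ unbiased scores with total noise variance $V$ overestimates the best mean by at
most $c\sqrt V$ in expectation. The best constant is $\sqrt{(M-1)/M}$ under arbitrary dependence
and, by a recent theorem of Viakhirev, Borodin and Mkrtchian, $\sqrt{(M-1)/(2M)}$ under
independence. We show how much of this gain remains when the noise has a dependency graph $G$. We
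prove $c\le\sqrt{1-q_G}$, where $q_G$ is the value of a quadratic program of Motzkin--Straus type,
and we construct laws showing that for no graph can this bound be lowered by more than $1.4\%$. The
bound is attained whenever $G$ avoids an explicit list of induced subgraphs, in particular for all
bipartite graphs and all interval graphs. For $m$-dependent noise the sharp constant is
$\sqrt{(5m+2)/(5m+7)}$, for every $m\ge1$ and $M\ge m+3$. Among graphs of given clique number,
Tur\'an graphs are the worst. Our analysis of equality also proves the conjecture that every
extremal independent law has a deterministic coordinate.
\end{abstract}

\section{Introduction}

\paragraph{The Problem.}
Suppose that $M$ candidates are scored with mean-zero errors $Z_1,\dots,Z_M$, and that a graph $G$
records which errors may depend on one another. If the scores are computed from independent test
items, for example, one joins two candidates when they have an item in common. The worst-case bias
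of the top score, per unit of noise, is
\[
c_G=\sup\frac{\E[\max_i Z_i]}{\sqrt{\sum_i\Var Z_i}}
\qquad\text{over mean-zero $Z$ with dependency graph $G$.}
\]

\paragraph{What Is Known.}
For the complete graph, $c_G^2=(M-1)/M$ \citep{ag,aven}. For the graph with no edges, \citet{vbm}
proved that $c_G^2=(M-1)/(2M)$. Their extremal law is a cascade of two-point variables together
with one constant variable. They conjectured that every extremal law contains a constant variable,
and proved this for $M=2$. They also found the constant $(M-1)/M$ for nonnegatively correlated
noise.

\paragraph{The Gap.}
These results leave open whether the factor $\sqrt2$ gained from independence survives when some
candidates share data, as with overlapping evaluation windows or with one test set per model
family. The usual way to extend an inequality to a dependency graph is to split the variables into
$\chi$ independent colour classes \citep{janson}. Adding the bounds for the classes gives the
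constant $\sqrt{\chi/2}$, which is worse than Aven's as soon as $G$ has an edge. We know of no sharp
constant even for $1$-dependent sequences.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{A bound for every graph} (Theorem~\ref{t:upper}). We prove $c_G^2\le1-q_G$, with
$q_G$ defined in \eqref{e:q}. Aven's bound and the main theorem of \citet{vbm} are the two extreme
cases. The proof takes half a page.
\item \textbf{Matching constructions} (main result, Theorem~\ref{t:main}). Every graph satisfies
$c_G^2\ge\frac{35}{36}(1-q_G)$. We also find all minimal graphs for which the upper bound is not
exact.
\item \textbf{Equality} (Theorem~\ref{t:equal}). We determine when the bound is attained, and the
marginals of every law attaining it. Under independence the cascade is the only extremal law, which
proves the conjecture above.
\item \textbf{Consequences.} We obtain sharp closed forms for $m$-dependence, forests, bounded
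degree and bounded clique number (Table~\ref{tab}). The same constants are sharp for the
cross-validation estimator (Corollary~\ref{c:cv}).
\end{enumerate}

\paragraph{Method Summary.}
The upper bound compares the winner with the winner of an independent repetition of the
experiment. The constructions use record events along a partial order, so they require the
non-edges among the relevant candidates to be transitively orientable. To show that this
requirement costs little, we represent an optimizer of the quadratic program by a basis of a root
lattice. An integrality argument then leaves only odd cycles and line graphs of trees.

\section{Setup and the Record Laws}\label{s:setup}

Throughout, $M\ge2$, $G$ is a simple graph on the arms $1,\dots,M$, and $H$ is its complement.
Let $N_i$ be the set of arms $j\ne i$ that are \emph{not} adjacent to $i$ in $G$. Noise vectors
satisfy $\E Z_i=0$ and $0<V=\sum_i\Var Z_i<\infty$.

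We call $Z$ \emph{$G$-dependent} if each $Z_i$ is independent of the vector $(Z_j)_{j\in N_i}$,
and we define $c_G$ over this class. A common stronger definition asks that any two disjoint sets
of arms with no edge between them be independent; we then say \emph{strongly $G$-dependent}. Our
constructions have the stronger property, so all results hold under either definition.

For $p\in\mathbb R^M$ put
\begin{equation}\label{e:q}
q(p)=\sum_i p_i^2+\sum_{\{i,j\}\in H}p_ip_j,\qquad
q_G=\min\Bigl\{q(p):p\ge0,\ \sum_ip_i=1\Bigr\},
\end{equation}
where each edge of $H$ is counted once. Equal weights on two arms show that $q_G\le3/4$.

A set $S$ of arms is \emph{orderable} if it carries a strict partial order $\succ$ in which two
distinct arms are comparable exactly when they are adjacent in $H$. In other words, $H[S]$ is a
comparability graph. Let $p$ be a probability vector whose support $S$ is orderable, with
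$|S|\ge2$. Give each $i\in S$ an independent exponential clock $\tau_i$ of rate $p_i$, and set
\[
C_i=\{j\in S:j\not\succ i\},\qquad s_i=\sum_{j\in C_i}p_j,\qquad
A_i=\Bigl\{\tau_i=\min_{j\in C_i}\tau_j\Bigr\}.
\]
Note that $i\in C_i$. The \emph{record law} of $(p,\succ)$ is
\[
Z_i=s_i\one_{A_i}-p_i\quad(i\in S),\qquad Z_i=0\quad(i\notin S).
\]

\begin{lemma}[record laws]\label{l:record}
The record law has mean zero, is strongly $G$-dependent, and satisfies
$\E[\max_iZ_i]=V=1-q(p)$. Hence $c_G^2\ge1-q(p)$.
\end{lemma}

The proof is in Appendix~\ref{a:record}. For uniform $p$ and complete $G$, this is the law of
\citet{ag} in which one uniformly chosen arm is raised. For uniform $p$ and edgeless $G$ the order
is total. Numbering the arms $k=0,\dots,M-1$ from the bottom, we get independent variables
\begin{equation}\label{e:cascade}
Z_k=k/M\ \text{ with probability }1/(k+1),\qquad Z_k=-1/M\ \text{ otherwise}.
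\end{equation}
Up to scale, this is the cascade of \citet{vbm}.

\section{Main Results}

\begin{theorem}[upper bound]\label{t:upper}
Every $G$-dependent $Z$ satisfies
\[
\E\bigl[\max_iZ_i\bigr]\le\sqrt{1-q_G}\cdot\sqrt V .
\]
\end{theorem}

On probability vectors, $q(p)=\|p\|_2^2$ for the complete graph and $q(p)=(1+\|p\|_2^2)/2$ for the
edgeless graph. These give the two known constants. The proof (Appendix~\ref{a:upper}) uses neither
of the earlier theorems.

\begin{theorem}[equality]\label{t:equal}
We have $c_G^2=1-q_G$ if and only if some minimizer in \eqref{e:q} has orderable support. If $Z$
attains equality in Theorem~\ref{t:upper}, then a positive multiple of $Z$ has the same
one-dimensional marginals as a record law of such a minimizer.
\end{theorem}

\begin{corollary}[uniqueness under independence]\label{c:unique}
Independent noise attains $\E[\max_iZ_i]=\sqrt{(M-1)V/(2M)}$ only if it has the law
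\eqref{e:cascade}, up to a positive scale factor and a relabelling of the arms. In particular,
exactly one arm is deterministic.
\end{corollary}

Both statements are proved in Appendix~\ref{a:equal}. Theorem~\ref{t:equal} does not say how much
is lost when no minimizer has orderable support. The next theorem bounds that loss for all graphs
at once. The \emph{net} is the six-vertex graph formed by a triangle with a pendant edge at each
corner. An \emph{obstruction} is the complement of the net, or the complement of an odd cycle of
length at least five.

\begin{theorem}[matching constructions; main result]\label{t:main}
\leavevmode
\begin{enumerate}
\item[(a)] For every graph $G$,
\[
q_G\le1-c_G^2\le\tfrac{25}{24}\,q_G
\qquad\text{and}\qquad
\sqrt{\tfrac{35}{36}}\,\sqrt{1-q_G}\le c_G\le\sqrt{1-q_G}.
\]
The lower bounds on $c_G$ are achieved by a record law.
\item[(b)] If no induced subgraph of $G$ is an obstruction, then $c_G=\sqrt{1-q_G}$, and a record
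law attains this value.
\item[(c)] If $G$ is itself an obstruction, then $c_G<\sqrt{1-q_G}$.
\end{enumerate}
\end{theorem}

Here $\sqrt{35/36}>0.986$. Part (b) covers bipartite graphs, because every obstruction contains an
odd cycle. It also covers interval graphs, whose whole vertex set is ordered by the relation
``lies entirely to the right of''.

\emph{Proof structure} (Appendix~\ref{a:main}): (i) on the smallest support of a minimizer, $q$ is
positive definite, so each component of $H$ on that support defines a root lattice; (ii) the
stationarity equations and Cramer's rule exclude the lattices $\mathsf E_6,\mathsf E_7,\mathsf E_8$
and force an odd cycle in type $\mathsf D$, while type $\mathsf A$ gives the line graph of a tree;
(iii) removing one vertex from each cycle and rounding each tree to a union of stars makes the
support orderable, at a cost of at most a factor $25/24$.

\begin{corollary}[closed forms]\label{c:table}
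For each class in Table~\ref{tab}, the listed value is the maximum of $\E[\max_iZ_i]^2/V$ over the
class, and a record law attains it.
\end{corollary}

\begin{table}[ht]
\centering
\caption{Sharp constants by dependency graph. The integers $M_1,\dots,M_\omega$ sum to $M$ and
differ by at most one. The first row is due to \citet{vbm}, and the last to \citet{ag} and
\citet{aven}. The other rows are new.}\label{tab}
\medskip
\begin{tabular}{lll}
\toprule
class & sharp $c^2$ & $c$ at $M=50$\\
\midrule
independent & $(M-1)/(2M)$ & $0.700$\\
$m$-dependent, $1\le m\le M-3$ & $(5m+2)/(5m+7)$ & $0.764$ \ ($m=1$)\\
forests & $2(M-1)/(3M-2)$ & $0.814$\\
degree at most $\Delta$, $1\le\Delta\le M-1$ & $\Delta/(\Delta+1)$ & $0.816$ \ ($\Delta=2$)\\
clique number at most $\omega$, $1\le\omega\le M$ &
$1-\bigl(\sum_k\frac{2M_k}{M_k+1}\bigr)^{-1}$ & $0.860$ \ ($\omega=2$)\\
arbitrary & $(M-1)/M$ & $0.990$\\
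\bottomrule
\end{tabular}
\end{table}

The computations are in Appendix~\ref{a:table}. When $\omega$ divides $M$, the clique-number row
reads
\[
c^2=1-\frac1{2\omega}-\frac1{2M},
\]
which is the independent constant at $\omega=1$ and Aven's at $\omega=M$. Thus $c_G$ can approach
$1$ only through large cliques. Large degree or large chromatic number is not enough: every
triangle-free graph has $c_G<\sqrt3/2$. On the other hand, two edges sharing a vertex already give
$c_G^2\ge4/7$, by the forest row at $M=3$. So the ceiling $\sqrt{V/2}$ of the independent case
remains valid precisely when the edges of $G$ form a matching.

\begin{remark}[pairwise independence is not enough]
Theorem~\ref{t:upper} needs $Z_i$ to be independent of its non-neighbours jointly. The following
type of law is standard in the study of union bounds \citep[see][]{rn}. Let $M\ge4$ and
$x=1/(M-1)$. Let $B\in\{0,1\}^M$ be the all-ones vector with probability $x^2$, and each unit vector
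with probability $x-x^2$. The variables $Z_i=B_i-x$ are pairwise independent, and
$\E[\max_iZ_i]^2/V=(1-x)/(Mx)=(M-2)/M$. This exceeds the independent value and tends to $1$.
\end{remark}

\section{The Bias of the Cross-Validation Estimator}

Let arm $i$ have mean $\mu_i$, score $\mu_i+Z_i$ and gap $g_i=\max_j\mu_j-\mu_i$, and let $I$ be an
arm with the top score. As an estimate of $\max_j\mu_j$, the top score has bias $\E[Z_I-g_I]\ge0$.
The cross-validation estimator scores arm $I$ again on fresh data and has bias $-\E[g_I]$
\citep{vh}. Both biases are at most $\E[\max_iZ_i]$ in absolute value. For the second this follows
from $g_I\le Z_I-Z_o$, where $o$ is a best arm \citep[Lemma~1]{vbm}.

\begin{corollary}\label{c:cv}
Theorem~\ref{t:main} and Table~\ref{tab} remain true if $\E[\max_iZ_i]$ is replaced by the absolute
bias of either estimator and the supremum also runs over the means. For the cross-validation
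estimator, the values of the record laws are reached in a limit.
\end{corollary}

The required gaps are given in Appendix~\ref{a:cv}. With several folds, the upper bound applies to
each fold's selection scores and can then be averaged.

\section{Related Work}

\paragraph{Moment Bounds for Maxima.}
The closest work is \citet{vbm}, from which we take the problem, the cascade that our record laws
generalize, and the near-tie device used for Corollary~\ref{c:cv}. Their upper bound goes through a
reduction to two-point laws and a recursion. Our Cauchy--Schwarz step is the one used for i.i.d.\
samples by \citet{gumbel} and \citet{hd}. The conditional winning probabilities in that step are
the reduced forms of auction theory, whose feasibility under independence is characterized by
\citet{border} and \citet{hr}. \citet{bnt} compute bounds from covariance information by
semidefinite programming, and \citet{dlp} study the bias when all candidates share one sample.

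\paragraph{Dependency Graphs.}
\citet{shearer} found the largest probability of a union of events with given probabilities and
dependency graph; see also \citet{ss}. In his extremal measure adjacent events are disjoint, and
the joint law of our events $A_i$ is an instance of that measure. Our realization by clocks extends
the independence of record events \citep{renyi} to partial orders. Shearer's theorem takes the
marginals as given, whereas here they are optimized under a variance budget.

\paragraph{Quadratic Programs and Root Systems.}
The program \eqref{e:q} differs from that of \citet{ms} by a multiple of $\|p\|_2^2$, and passing to
a smallest support is their idea. The comparison with multipartite graphs is a weighted form of the
proof of Tur\'an's theorem by \citet{erdos}. The representation of graphs by root systems is due to
\citet{cgss}, and \citet{dc} used it to classify the graphs with least eigenvalue greater than
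$-2$. We add the observation that stationarity removes all of those graphs except odd cycles and
line graphs of trees.

\section{Limitations}

When no minimizer has orderable support, we determine $c_G$ only to within $1.4\%$. The smallest
such graph is the five-cycle, for which $7/12\le c_G^2<3/5$.

The constants are sharp given the graph and the total variance. Further information, such as
bounded scores or the fact that scores are averages over items, may lower them. Even the assumption
that the dependence comes from shared independent variables can exclude Shearer's measure
\citep{he}. We have not combined the graph hypothesis with nonnegative correlation. The proofs have
not been machine-checked.

\appendix

\section{Notation and the Record Laws}\label{a:record}

\subsection{The Homogeneous Program}\label{a:homog}

For $z\in\mathbb R^M$ put $F(z)=2\sum_iz_i-q(z)$. For a probability vector $p$ we have
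$F(tp)=2t-t^2q(p)$, and therefore
\begin{equation}\label{e:homog}
\max_{t\ge0}F(tp)=\frac1{q(p)},\qquad\max_{z\ge0}F(z)=\frac1{q_G}.
\end{equation}
So the maximizers of $F$ over $z\ge0$ are positive multiples of the minimizers in \eqref{e:q}. The
function $F$ is additive over disjoint sets of arms with no edge of $H$ between them. If such sets
are orderable, so is their union.

For a set $X$ of arms, let $\Gamma_X$ be twice the identity plus the adjacency matrix of $H[X]$.
Then $q(z)=\frac12z^\top\Gamma_Xz$ for $z$ supported on $X$. If $z$ and $h$ are supported on $X$ and
$\Gamma_Xz=2\cdot\one$, then
\begin{equation}\label{e:stat}
F(z)=\sum_iz_i,\qquad F(z+h)=F(z)-\tfrac12h^\top\Gamma_Xh .
\end{equation}
If $\Gamma_X$ is also positive definite, $z$ is the unique maximizer of $F$ among vectors supported
on $X$. We use two examples. In both, $\Gamma_X$ is positive definite and $X$ is orderable.
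\begin{itemize}
\item \textbf{$H[X]$ is a clique on $\ell$ vertices.} Then $z_i=2/(\ell+1)$, and the value is
$f(\ell)$, where
\[
f(r)=\frac{2r}{r+1}.
\]
\item \textbf{$H[X]$ is a path on $2k$ vertices.} Numbering along the path,
\[
z_{2j-1}=\frac{2(k+1-j)}{2k+1},\qquad z_{2j}=\frac{2j}{2k+1}\qquad(1\le j\le k),
\]
and the value is $2k(k+1)/(2k+1)$. For the order, put each even vertex above its neighbours.
\end{itemize}

\subsection{Proof of Lemma~\ref{l:record}}\label{a:recproof}

\textbf{Step 1 (independence).}
We have $\Prob(A_i)=p_i/s_i$, so $\E Z_i=0$. We claim that for $U\subseteq S$,
\begin{equation}\label{e:chain}
\Prob\Bigl(\bigcap_{i\in U}A_i\Bigr)=
\begin{cases}\prod_{i\in U}\Prob(A_i)&\text{if $U$ is a chain,}\\0&\text{otherwise.}\end{cases}
\end{equation}
If $i\ne j$ are incomparable, then $j\in C_i$ and $i\in C_j$, so $\Prob(A_i\cap A_j)=0$. Now let
$U$ be a chain with top element $j$. Transitivity gives
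\begin{equation}\label{e:nest}
C_i\subseteq C_j\setminus\{j\}\qquad\text{whenever }j\succ i .
\end{equation}
Given $A_j$, the residual times $\tau_l-\tau_j$ for $l\in C_j\setminus\{j\}$ are independent
exponentials with the original rates. The events $A_i$ for $i\in U\setminus\{j\}$ depend only on
the relative order of these clocks, so their intersection is independent of $A_j$. Induction proves
\eqref{e:chain}.

Suppose $U,U'\subseteq S$ are disjoint and no edge of $G$ joins them. A subset of $U\cup U'$ is a
chain exactly when its parts in $U$ and $U'$ are chains. By \eqref{e:chain}, all mixed moments of
the binary vectors $(\one_{A_i})_{i\in U}$ and $(\one_{A_i})_{i\in U'}$ factor, so these vectors are
independent. The arms outside $S$ are constant. Hence $Z$ is strongly $G$-dependent.

\textbf{Step 2 (the maximum).}
Let $u_i=s_i-p_i\ge0$ be the value of $Z_i$ on $A_i$. By \eqref{e:nest}, $j\succ i$ implies
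$u_j\ge s_i>u_i$. Let $R$ be the arm whose clock rings first, so that $R$ has law $p$. The event
$A_R$ occurs. If $A_i$ occurs for some $i\ne R$, then $R\notin C_i$, so $R\succ i$ and $u_R>u_i$.
All remaining arms are nonpositive. Thus $\max_iZ_i=u_R$, and
\[
\E\bigl[\max_iZ_i\bigr]=\sum_{i\in S}p_iu_i=1-\sum_ip_i^2-\sum_{j\succ i}p_ip_j=1-q(p).
\]
Finally, $\Var Z_i=s_ip_i-p_i^2=p_iu_i$, so $V$ has the same value. It is positive because
$|S|\ge2$. \qed

\section{Theorem~\ref{t:upper} (Upper Bound)}\label{a:upper}

Order the pairs $(z,i)$ lexicographically, and let $W=(Z_J,J)$ be the largest of the pairs
$(Z_i,i)$. Put
\[
p_i=\Prob(J=i),\qquad y_i(z)=\Prob(J=i\mid Z_i=z).
\]

\textbf{Step 1 (one arm).}
For real $z$, the two events
\[
B_i(z)=\{(Z_j,j)<(z,i)\text{ for all }j\in N_i\},\qquad D_i(z)=\{J\in N_i,\ W>(z,i)\}
\]
are disjoint. If $J=i$, then $B_i(Z_i)$ holds. Since $Z_i$ is independent of $(Z_j)_{j\in N_i}$,
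almost every $z$ under the law of $Z_i$ satisfies
\begin{equation}\label{e:one}
y_i(z)\le\Prob(B_i(z))\le1-\Prob(D_i(z)).
\end{equation}

\textbf{Step 2 (a second copy).}
Let $W'$ be an independent copy of $W$, with index $J'$. By \eqref{e:one},
\begin{equation}\label{e:two}
\sum_i\E[y_i(Z_i)^2]=\sum_i\E[\one_{\{J=i\}}\,y_i(Z_i)]\le1-\Prob(J'\in N_J,\ W'>W).
\end{equation}
The event $\{J'\in N_J\}$ is symmetric in the two copies, and $W\ne W'$ on it. So the last
probability equals $\frac12\Prob(J'\in N_J)=\sum_{\{i,j\}\in H}p_ip_j$. As $\E\,y_i(Z_i)=p_i$, we get
\[
\sum_i\Var y_i(Z_i)\le1-q(p).
\]

\textbf{Step 3 (Cauchy--Schwarz).}
Using $\E Z_i=0$,
\begin{equation}\label{e:cs}
\E\bigl[\max_iZ_i\bigr]=\sum_i\E\bigl[Z_i\,(y_i(Z_i)-p_i)\bigr]
\le\sqrt{V\sum_i\Var y_i(Z_i)}\le\sqrt{V(1-q(p))}.
\end{equation}
Since $q(p)\ge q_G$, the theorem follows. \qed

\section{Theorem~\ref{t:equal} and Corollary~\ref{c:unique} (Equality)}\label{a:equal}

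Suppose $Z$ attains equality in Theorem~\ref{t:upper}, and keep the notation of
Appendix~\ref{a:upper}. Then $p$ minimizes $q$, and equality holds in \eqref{e:two} and
\eqref{e:cs}. By the equality case of Cauchy--Schwarz, we may rescale $Z$ by a positive factor so
that $Z_i=y_i(Z_i)-p_i$ almost surely for every $i$. In particular, $Z_i=0$ outside the support $S$
of $p$.

\textbf{Step 1 (at most two values per arm).}
Fix $i\in S$, and let $\nu_i$ be the law of $Z_i$ given $J=i$. It has density $y_i/p_i$ with respect
to the law of $Z_i$. Equality in \eqref{e:two} makes both inequalities in \eqref{e:one} equalities
for $\nu_i$-almost every $z$. For such $z$, the event $B_i(z)$ is the complement of $D_i(z)$ up to a
null set, so it contains $\{J=i\}$ up to a null set. It is also independent of $Z_i$. Conditioning
on $Z_i$ gives
\[
y_i(Z_i)\le\Prob(B_i(z))=y_i(z)\qquad\text{almost surely.}
\]
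Thus $\nu_i$-almost everywhere, $y_i$ equals the essential supremum of $y_i(Z_i)$, which we call
$s_i$. By the form of the density, $y_i(Z_i)\in\{0,s_i\}$ almost surely. Hence
\[
Z_i=s_i\one_{A_i}-p_i,\qquad\text{where }A_i=\{y_i(Z_i)=s_i\}\text{ has probability }p_i/s_i .
\]
The measure $\nu_i$ is the point mass at $u_i=s_i-p_i$. Therefore $W=(u_J,J)$ almost surely, and
equality holds throughout \eqref{e:one} at $z=u_i$.

\textbf{Step 2 (the order).}
For $i,j\in S$, write $j\succ i$ if $j\in N_i$ and $(u_j,j)>(u_i,i)$. This orients each edge of
$H[S]$. Up to null sets, $D_i(u_i)=\{J\succ i\}$. Equality in \eqref{e:one} now says that
$s_i=1-\sum_{j\succ i}p_j$ and that, almost surely,
\begin{equation}\label{e:force}
(Z_j,j)>(u_i,i)\text{ for some }j\in N_i\quad\Longrightarrow\quad J\succ i .
\end{equation}
To prove transitivity, let $k\succ j\succ i$. Let $Q$ be the event that
$\max_{l\in N_j}(Z_l,l)=(u_k,k)$. It contains $\{J=k\}$ up to a null set and is independent of
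$A_j$, so $\Prob(Q\cap A_j)>0$. On $Q$, statement \eqref{e:force} for arm $j$ shows that
$J\in N_j$, and hence $J=k$. On $A_j$, statement \eqref{e:force} for arm $i$ shows that $J\succ i$.
So $k\succ i$. Thus $S$ is orderable, and the marginals of $Z$ are those of the record law of
$(p,\succ)$.

\textbf{Step 3 (the supremum is attained).}
The $G$-dependent mean-zero laws with $V\le1$, now allowing $V=0$, form a tight and uniformly
integrable family. Weak limits preserve the independence relations, the means and the inequality
$V\le1$. So the family is weakly compact, and $\E[\max_iZ_i]$ is continuous on it. Its maximum is
$c_G>0$, and a maximizer attains the ratio $c_G$. If $c_G^2=1-q_G$, Steps 1 and 2 therefore produce
a minimizer with orderable support. The converse is Lemma~\ref{l:record}. \qed

\begin{proof}[Proof of Corollary~\ref{c:unique}]
For edgeless $G$, the only minimizer of $q(p)=(1+\|p\|_2^2)/2$ is uniform, and the order must be
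total. Theorem~\ref{t:equal} gives the marginals \eqref{e:cascade}, and independence determines the
joint law.
\end{proof}

\section{Theorem~\ref{t:main} (Matching Constructions)}\label{a:main}

We use Witt's classification of root lattices \citep[see][Ch.~4]{cs}. Suppose a positive definite
integral lattice is generated by vectors of squared length $2$ and is not an orthogonal sum of two
nonzero sublattices. Then it is isometric to one of
\[
\mathsf A_n\ (n\ge1),\qquad\mathsf D_n\ (n\ge4),\qquad\mathsf E_6,\quad\mathsf E_7,\quad\mathsf E_8 .
\]
The subscript is the rank, and the Gram determinants of these lattices are $n+1$, $4$, $3$, $2$ and
$1$ respectively. Here $\mathsf A_n=\{x\in\mathbb Z^{n+1}:\sum_vx_v=0\}$.

\subsection{The Structure of a Smallest Optimizer}

Fix a maximizer $z\ge0$ of $F$ whose support $S$ has the smallest possible size. For a connected
component $X$ of $H[S]$, write $T_X=\sum_{i\in X}z_i$.

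\begin{lemma}\label{l:structure}
The matrix $\Gamma_S$ is positive definite, and $1/q_G=\sum_XT_X$. Each component $X$ has one of two
forms.
\begin{enumerate}
\item[(i)] It is a cycle of length $2k+1\ge5$, and $T_X=(2k+1)/2$.
\item[(ii)] It is the line graph of a tree whose two colour classes have sizes $1\le a\le b$. Viewed
as edge weights on the tree, the $z_i$ sum to $2b/(a+b)$ at each vertex of the first class and to
$2a/(a+b)$ at each vertex of the second. Moreover, $T_X=2ab/(a+b)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1 (positive definiteness).}
Stationarity on $S$ gives $\Gamma_Sz=2\cdot\one$, so $1/q_G=\sum_iz_i$ by \eqref{e:homog} and
\eqref{e:stat}. Suppose $h\ne0$ is supported on $S$ and $h^\top\Gamma_Sh\le0$. Changing its sign if
necessary, we may assume $h$ has a negative entry. Increase $t$ from $0$ until a coordinate of
$z+th$ in $S$ first vanishes. By \eqref{e:stat}, this gives a maximizer with smaller support, which
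is impossible.

\textbf{Step 2 (the lattice).}
Let $X$ be a component with $n$ vertices. If $n=1$, then $z_i=1$ on $X$, and (ii) holds with
$a=b=1$. Assume $n\ge2$. The matrix $\Gamma_X$ is the Gram matrix of $n$ linearly independent
vectors of squared length $2$, with pairwise inner products $0$ or $1$. In the lattice they
generate, all squared lengths are even. So in any orthogonal decomposition of this lattice each
generator lies in a single summand, and connectivity of $X$ puts them all in the same one. The
classification therefore applies.

\textbf{Step 3 (types $\mathsf D$ and $\mathsf E$).}
For $i\in X$ the stationarity equation is
\begin{equation}\label{e:kkt}
2z_i+\sum_{j\in N_i\cap X}z_j=2 .
\end{equation}
The sum is positive, so $0<z_i<1$. By Cramer's rule, $z_i$ is an integer multiple of
$2/\det\Gamma_X$. This excludes the determinants $1$ and $2$, and with them $\mathsf E_8$ and
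$\mathsf E_7$. For $\mathsf E_6$, every $z_i$ would equal $2/3$, and \eqref{e:kkt} would make every
degree equal to $1$. No connected graph on six vertices has this property. For $\mathsf D_n$, every
$z_i$ equals $1/2$, so every degree is $2$ and $X$ is a cycle of length $n\ge4$. An even cycle has
eigenvalue $-2$, contrary to Step 1. This leaves (i).

\textbf{Step 4 (type $\mathsf A$).}
Each generator has the form $e_v-e_w$ in $\mathbb Z^{n+1}$, and we view it as an arc from $v$ to
$w$. By linear independence, the $n$ arcs form a spanning tree. Since inner products are
nonnegative, no vertex is both a head and a tail. Two generators thus have inner product $1$ exactly
when their arcs meet, so $X$ is the line graph of the tree.

Let $d(v)$ be the sum of the weights $z_i$ of the edges at $v$. Equation \eqref{e:kkt} says that
$d(v)+d(w)=2$ for each edge $vw$. Hence $d$ takes constant values $d_1,d_2$ on the two colour
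classes, with $d_1+d_2=2$ and $ad_1=bd_2=T_X$. Solving gives (ii).
\end{proof}

\subsection{Part (b): Graphs without Obstructions}\label{a:cat}

A \emph{caterpillar} is a tree containing a path such that every vertex off the path is a leaf
attached to an inner vertex of the path. We first show that its line graph is a comparability
graph. Number the edges of the path consecutively. At each inner vertex, list the incident edges in
a linear order, with the even-numbered path edge on top and the odd-numbered one at the bottom. An
edge that belongs to two lists is on top in both or at the bottom in both. The union of these
linear orders is therefore transitive, as required.

A tree that is not a caterpillar contains three paths of length two that start at a common vertex
and are otherwise disjoint. To see this, take a longest path and a vertex at distance two from it.
The six edges of these three paths induce a net in the line graph.

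If $G$ has no induced obstruction, it follows that every component in Lemma~\ref{l:structure} is the
line graph of a caterpillar. So $S$ is orderable, and Lemma~\ref{l:record} proves (b).

\subsection{Part (a): Rounding}

The upper bounds on $c_G$ are Theorem~\ref{t:upper}. For each component $X$ we construct a vector
$z^X\ge0$, with orderable support contained in $X$, such that
\begin{equation}\label{e:round}
F(z^X)\ge\tfrac{24}{25}\,T_X .
\end{equation}

\textbf{Step 1 (cycles).}
Remove one vertex from a cycle of length $2k+1\ge5$, and use the path weights of
Appendix~\ref{a:homog}. Then
\[
\frac{F(z^X)}{T_X}=\frac{4k(k+1)}{(2k+1)^2}=1-\frac1{(2k+1)^2}\ge\frac{24}{25}.
\]

\textbf{Step 2 (trees).}
Write $b/a=k+t$, with an integer $k\ge1$ and $0\le t<1$, so that $T_X=af(k+t)$. Consider the polytope
of nonnegative edge weightings of the tree whose sum lies in $[k,k+1]$ at each vertex of the first
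class and equals $1$ at each vertex of the second. By Lemma~\ref{l:structure} it contains the
weighting $z_i(a+b)/(2a)$. The incidence matrix of a bipartite graph is totally unimodular, so the
polytope contains an integer point.

That point selects $a$ vertex-disjoint stars, each with $k$ or $k+1$ edges, and $b$ edges in total.
Exactly $at$ of the stars have $k+1$ edges. In $H$ the stars become cliques with no edges between
them, so their union is orderable. The clique weights of Appendix~\ref{a:homog} give
\[
F(z^X)=a\bigl[(1-t)f(k)+tf(k+1)\bigr]\ge af(1)=a .
\]
Using $f(r)=2-2/(r+1)$, we find
\[
T_X-F(z^X)=\frac{2a\,t(1-t)}{(k+1)(k+2)(k+1+t)}\le\frac a{24}\le\frac{F(z^X)}{24},
\]
which is \eqref{e:round}.

\textbf{Step 3 (assembly).}
Let $p$ be the normalization of $\sum_Xz^X$. Its support is orderable. By \eqref{e:homog},
additivity of $F$, and \eqref{e:round},
\[
\frac1{q(p)}\ge\sum_XF(z^X)\ge\frac{24}{25\,q_G}.
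\]
In particular $q(p)<1$, so $p$ is not a point mass. Lemma~\ref{l:record} gives
$c_G^2\ge1-\frac{25}{24}q_G$.

If $q_G\le2/5$, then $1-\frac{25}{24}q_G\ge\frac{35}{36}(1-q_G)$. If $q_G>2/5$, then every component
has $T_X<5/2$. It is therefore of form (ii), with $a=1$, or with $a=2$ and $b\le3$. Stars and trees
on at most five vertices are caterpillars. So $S$ is orderable by Appendix~\ref{a:cat}, and a record
law attains $c_G^2=1-q_G$. This proves (a).

\subsection{Part (c): The Obstructions}

Let $H$ be the net or an odd cycle of length at least five, and let $\Gamma$ be the matrix of
Appendix~\ref{a:homog} for its whole vertex set. Then $\Gamma$ is positive definite. Indeed, an odd
cycle has least eigenvalue greater than $-2$, and the net is the line graph of a tree, whose
edge-incidence vectors are linearly independent and have Gram matrix $\Gamma$.

The system $\Gamma z=2\cdot\one$ has a positive solution. It is $1/2$ everywhere on the cycle, and on
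the net it is $2/7$ on the triangle and $6/7$ on the pendant vertices. By \eqref{e:stat}, the
minimizer of $q$ is unique and has full support.

This support is not orderable. On the cycle, each vertex would have to lie above both its
neighbours or below both, which forces even length. In the net, the triangle would be a chain
$i\succ j\succ k$, and the pendant vertex at $j$ would then be comparable with $i$ or with $k$.
Theorem~\ref{t:equal} gives $c_G^2<1-q_G$. \qed

\section{Corollary~\ref{c:table} (Closed Forms)}\label{a:table}

\paragraph{$m$-Dependence.}
Here $i\ne j$ are adjacent in $G$ when $|i-j|\le m$. A sequence is $m$-dependent if
$(Z_j)_{j\le i}$ and $(Z_j)_{j>i+m}$ are independent for every $i$. This property implies
$G$-dependence and follows from strong $G$-dependence. All arms together are orderable, with
$j\succ i$ when $j>i+m$. It remains to compute $q_G$.

Take a maximizer of $F$ with smallest support, of size $n$, and move its nonzero entries to the
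positions $1,\dots,n$ without changing their order. No new edge of $H$ arises among them, so the
result is again a maximizer with smallest support. If $n\ge m+4$, then $h=e_1+e_2-e_{n-1}-e_n$ has
$q(h)=4-4=0$, contrary to Lemma~\ref{l:structure}. So it suffices to maximize over the first $m+3$
arms. On these, $H$ consists of the path $(m+2,\,1,\,m+3,\,2)$ and $m-1$ isolated vertices. By
Appendix~\ref{a:homog},
\[
\frac1{q_G}=\frac{12}5+(m-1)=\frac{5m+7}5,\qquad\text{so}\qquad c_G^2=\frac{5m+2}{5m+7}.
\]
A minimizer is proportional to $(2,4,5,\dots,5,4,2)$, with $m-1$ entries equal to $5$.

\paragraph{Complete Multipartite Graphs.}
If $G$ has parts of sizes $M_k$, then $H$ is a disjoint union of cliques. All arms together are
orderable, and $1/q_G=\sum_kf(M_k)$. For the remaining classes we compare with these graphs, using
the following identity for probability vectors:
\begin{equation}\label{e:edge}
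q(p)=\tfrac12\bigl(1+\|p\|_2^2\bigr)-w_G(p),\qquad w_G(p)=\sum_{\{i,j\}\in G}p_ip_j .
\end{equation}

\paragraph{Clique Number.}
Let $G$ have clique number at most $\omega$, and let $p\ge0$. We claim that some complete
multipartite graph $G'$ on the same vertices, with at most $\omega$ parts, has
$w_{G'}(p)\ge w_G(p)$. This is clear for $\omega=1$. Otherwise let $U$ be a vertex neighbourhood in
$G$ of largest total weight $p(U)$. The edges not contained in $U$ contribute at most $p(U^c)p(U)$.
Make $U^c$ one part, and apply induction to $G[U]$, whose clique number is at most $\omega-1$. This
proves the claim.

By \eqref{e:edge}, the smallest $q_G$ in the class occurs at a complete multipartite graph. Since $f$
is concave and $f(0)=0$, the sum $\sum_kf(M_k)$ is largest for $\omega$ parts that differ in size by
at most one.

\paragraph{Forests.}
Root each tree at a vertex of largest weight, and charge each edge to its endpoint farther from the
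root. With $p_*=\max_ip_i$, this gives $w_G(p)\le p_*(1-p_*)$. That is the value for the spanning
star centred at a heaviest vertex. So the star is extremal, and it has
$1/q_G=f(1)+f(M-1)=(3M-2)/M$.

\paragraph{Bounded Degree.}
The clique number is at most $\Delta+1$, so the multipartite comparison gives
$2w_G(p)\le1-1/(\Delta+1)$. Summing $2p_ip_j\le p_i^2+p_j^2$ over the edges gives
$2w_G(p)\le\Delta\|p\|_2^2$. By \eqref{e:edge},
\[
2q(p)\ge\max\Bigl\{\|p\|_2^2+\frac1{\Delta+1},\ \ 1-(\Delta-1)\|p\|_2^2\Bigr\}\ge\frac2{\Delta+1}.
\]
For the last step, use the first term if $\|p\|_2^2\ge1/(\Delta+1)$ and the second otherwise. Uniform
weights on a clique of $G$ with $\Delta+1$ vertices give equality, and that support is orderable.
\qed

\section{Corollary~\ref{c:cv} (The Two Estimators)}\label{a:cv}

Both absolute biases are at most $c_G\sqrt V$, and all our lower bounds come from record laws. So
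it suffices to show that under a record law each bias can be brought arbitrarily close to
$\E[\max_iZ_i]$ in absolute value. For the top score, take all means equal.

For cross-validation, use the notation of Appendix~\ref{a:recproof}, and let $o$ be a maximal element
of $(S,\succ)$. Then $A_o=\{R=o\}$ and $u_o=1-p_o$. For small $\varepsilon>0$, choose the gaps
\[
g_o=0,\qquad g_i=(1-\varepsilon)(u_i+p_o)\quad(i\in S\setminus\{o\}),\qquad g_i=2\quad(i\notin S).
\]
On $\{R\ne o\}$ we have $Z_o=-p_o$, and the arms outside $S$ score below arm $o$. For
$i\in S\setminus\{o\}$, the score of $i$ minus the score of $o$ is $\varepsilon(u_i+p_o)>0$ on $A_i$,
and is $\varepsilon(u_i+p_o)-s_i<0$ otherwise. Among the arms for which $A_i$ occurs, $R$ has the
strictly largest $u_i$. Hence $I=R$ on $\{R\ne o\}$, and
\[
\E[g_I]\ge(1-\varepsilon)\sum_{i\in S\setminus\{o\}}p_i(u_i+p_o)
=(1-\varepsilon)\sum_{i\in S}p_iu_i=(1-\varepsilon)\,\E\bigl[\max_iZ_i\bigr].
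\]
Let $\varepsilon\to0$. \qed

\end{document}
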